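\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\def\E{{\rm E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{A Strong Converse and a Square-Root Law for the Arithmetic Sum of Uniform Bits over the Diamond Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tripathy and Ramamoorthy studied the arithmetic sum of three independent uniform bits over the diamond network, using variable-length codes in which the terminal decides when to stop. They placed the asymptotic computing capacity between $4/5$ and $8/9$. We determine the cost of this computation up to a factor $\sqrt2$ in its second-order term. The least expected stopping time, in bits, for computing $k$ sums with zero error is $5k/4+c_k\sqrt{k}$, where $1-o(1)\le 12\sqrt{\pi}\,c_k\le\sqrt2+o(1)$. The lower bound rests on a structural result: all codes that are optimal to first order resemble time-sharing. The upper bound comes from a scheme in which the relay that finishes first helps the other. We also prove an exponential strong converse, which shows that the capacity at error probability $\epsilon\in[0,1)$ is $4/(5(1-\epsilon))$. The strong converse and the capacity result extend to any number of relays with uniform $q$-ary sources and a common Bernoulli source.
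\end{abstract}

\section{Introduction}
In network function computation, a terminal must evaluate a function of data held at several nodes of a directed acyclic graph. Cut-set arguments settle the problem on trees \cite{AFKZ,KK}. The standard example beyond trees is the \emph{diamond network}. Two relays each observe a private bit, both receive a third bit from a common source, and each has one edge to a terminal that wants the integer sum of the three bits. For zero-error codes of fixed length, its capacity is $\log_6 4\approx0.774$ \cite{AFKZ}.

Tripathy and Ramamoorthy \cite{TR16} took the bits to be uniform and let the terminal stop at a random time. They achieved rate $4/5$ by time-sharing, with each relay adding the common bit to its own on half of the block. They also proved the upper bound $8/9$. Later work considered a related model in which each edge carries a codeword with its own length \cite{TR18,GYZ}. To our knowledge the best bound obtained there is $\frac12\log_2 5\approx1.161$ bits per sum on the busier edge \cite{GYZ}, which corresponds to a rate of about $0.861$. The modulo-two sum with a common observation is studied in \cite{ST}.

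The stopping-time model raises two difficulties. First, the relays never learn when the terminal stops, so codes cannot simply be concatenated, and one must exclude codes that often stop early. We do this with a strong converse. Second, the loads of the two relays fluctuate by order $\sqrt k$ over a block of length $k$, and neither relay knows the load of the other. We show that the resulting delay can be reduced but not removed. A square-root penalty of similar origin is known for broadcasting with stop feedback \cite{TYDP}.

\subsection{Main contribution}
\begin{itemize}
\item For $m$ relays with uniform $q$-ary sources and a common Bernoulli source, all independent, we prove an exponential strong converse (Theorem~\ref{thm:strong}). We find the asymptotic capacity for every error probability below one (Theorem~\ref{thm:cap}). In the setting of \cite{TR16} it is $4/5$.
\item In the setting of \cite{TR16}, we show that for large $k$ the optimal expected stopping time exceeds $5k/4$ bits by at least $0.047\sqrt k$ and at most $0.067\sqrt k$ (Theorem~\ref{thm:second}). The converse uses a description of all first-order optimal codes (Lemma~\ref{lem:structure}).
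\end{itemize}
Section~\ref{sec:setup} sets up the model and Section~\ref{sec:upper} proves the strong converse. Section~\ref{sec:second} proves the second-order lower bound, using a lemma established in the Appendix. Section~\ref{sec:schemes} gives the coding schemes, and Section~\ref{sec:concl} lists what remains open.

\section{Problem formulation}\label{sec:setup}
Fix integers $m,q\ge2$ and $p\in(0,1)$. The sources $X_0,\dots,X_m$ are independent and memoryless. The common source $X_0$ is Bernoulli$(p)$, and the others are uniform on $\{0,\dots,q-1\}$. Relay $j\in[m]:=\{1,\dots,m\}$ knows $X_j$ and $X_0$, and has an edge to the terminal with finite alphabet $\cZ$, $|\cZ|\ge2$. The terminal wants $\Sigma=X_0+\dots+X_m$. As in \cite{TR16}, only the edges into the terminal are charged. The network of \cite{TR16} is the case $m=q=2$, $p=1/2$, which we call the \emph{binary diamond}.

Boldface denotes a block of length $k$. We write $W(i)=(X_0(i),\dots,X_m(i))$ for the $i$-th input and $W^{i-1}$ for the earlier inputs. Logarithms are to base $2$, $h$ is the binary entropy function, and
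\[
\lambda:=\log|\cZ|,\qquad R^\star:=m\log q+h(p)/q .
\]

\begin{definition}
In a $(k,N)$ network code, relay $j$ maps $(\bm X_j,\bm X_0)$ to a sequence $Z_j(1),Z_j(2),\dots$ over $\cZ$; finite sequences are padded with a fixed symbol. The terminal has a stopping time $N$ with respect to $(Z_1(n),\dots,Z_m(n))_{n\ge1}$, and forms an estimate $\hat{\bm\Sigma}$ from the prefixes $Z_1^N,\dots,Z_m^N$.
\end{definition}

\begin{definition}
For $0\le\epsilon<1$, let $L_k(\epsilon)$ be the infimum of $\lambda\,\E N$ over $(k,N)$ codes with $\Pr(\hat{\bm\Sigma}\ne\bm\Sigma)\le\epsilon$. The computing capacity is $\mathcal C(\epsilon):=\limsup_{k\to\infty}k/L_k(\epsilon)$.
\end{definition}

The definition in \cite{TR16} is written with a supremum over $k$, but the converse there is argued for large $k$ only. We use the asymptotic quantity throughout.

A \emph{fixed-length code} consists of messages $Y_j=f_j(\bm X_j,\bm X_0)$ taking at most $M_j$ values, together with a decoder. We write $\cD$ for the event that the decoder is correct. \emph{Truncating} a $(k,N)$ code at time $n$ gives a fixed-length code with $Y_j=Z_j^n$, $\log M_j=\lambda n$ and $\cD\supseteq\{N\le n,\ \hat{\bm\Sigma}=\bm\Sigma\}$.

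\section{Upper bound on computing capacity}\label{sec:upper}
\begin{theorem}\label{thm:strong}
There is a $c=c(m,q,p)>0$ such that, for $0<\delta\le1$, every fixed-length code with $\sum_j\log M_j\le k(R^\star-\delta)$ satisfies $\Pr(\cD)\le(2m+2)e^{-c\delta^2k}$.
\end{theorem}

The idea is that the messages can be short only if they leave the individual sources uncertain. However, relay $j$ must pay for any uncertainty about $\Sigma-X_j$ that the other relays leave. To measure both effects, put
\[
T_j(i):=\Sigma(i)-X_j(i),\qquad V(i):=\{\Sigma(i)-q+1,\dots,\Sigma(i)\},
\]
so that $T_j(i)$ lies in the window $V(i)$. Let $Y_{-j}$ denote the messages other than $Y_j$, and let $P_{j,i}$ be the conditional pmf of $T_j(i)$ given $(Y_{-j},W^{i-1})$. By independence of the sources, $P_{j,i}$ does not depend on $\bm X_j$. Define
\[
\tau_j:=\sum_{i=1}^k\log\frac1{P_{j,i}(T_j(i))},\qquad
J_j:=\sum_{i=1}^k\log\frac1{P_{j,i}(V(i))},\qquad
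\iota:=\log\frac1{P_{\bm W}(\bm W)} .
\]
The first lemma is a counting argument of information-spectrum type \cite{Han}.

\begin{lemma}\label{lem:count}
Every fixed-length code satisfies
\begin{align}
\E\big[\one_{\cD}\,2^{J_j}\big]&\le M_jq^{-k}\quad\text{for each }j,\label{eq:count1}\\
\E\big[\one_{\cD}\,2^{\iota-\sum_j(\tau_j-J_j)}\big]&\le M_1\cdots M_m.\label{eq:count2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Given $Y_{-j}=y$, the decoder has at most $M_j$ possible outputs. Fix one output $\bm\sigma$, and let $V_\sigma(i)$ be its windows. Averaging over $\bm X_j$ gives
\[
\E\big[\one\{\bm\Sigma=\bm\sigma\}2^{J_j}\mid y\big]
=q^{-k}\,\E\Big[\prod_{i}\frac{\one\{T_j(i)\in V_\sigma(i)\}}{P_{j,i}(V_\sigma(i))}\Bigm| y\Big],
\]
with $0/0=0$. The $i$-th factor has conditional mean at most $1$ given $(y,W^{i-1})$. So the right side is at most $q^{-k}$, and \eqref{eq:count1} follows.

The left side of \eqref{eq:count2} equals
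\[
\sum_{\bm w\in\cD}\ \prod_{i=1}^k\prod_{j=1}^m\frac{P_{j,i}(\sigma(i)-x_j(i))}{P_{j,i}(V_\sigma(i))}.
\]
Group the terms by their tuple of messages. Within a group $\bm\sigma$ is fixed, so $x_1(i),\dots,x_m(i)$ determine $w(i)$. Given $w^{i-1}$, the $(i,j)$ factor is a pmf in $x_j(i)$. Summing over $w(k),\dots,w(1)$ in turn shows that each group contributes at most $1$.
\end{IEEEproof}

The second lemma uses a covering argument in the spirit of Shearer's inequality \cite{CGFS}.

\begin{lemma}\label{lem:drift}
There is a $c_1=c_1(m,q)>0$ such that $\Pr(qJ_j-\tau_j\le-\gamma k)\le e^{-c_1\gamma^2k}$ for $0<\gamma\le1$.
\end{lemma}
\begin{IEEEproof}
Let $d_i$ be the $i$-th term of $qJ_j-\tau_j$. It is a function of $(Y_{-j},W^i)$. In this proof, all expectations and entropies are conditional on a value of $(Y_{-j},W^{i-1})$.

There are $q$ partitions of the integers into intervals of length $q$. Let $C_1,\dots,C_q$ be their cells containing $T_j(i)$. These cells intersect only in $T_j(i)$. Since $X_j(i)$ is uniform and independent of $T_j(i)$, the window $V(i)$ is a uniformly chosen one of them. Therefore
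\[
\E d_i=\sum_{s=1}^qH(C_s)-H(T_j(i))\ge0 .
\]
Let $\ell=-\log P_{j,i}(T_j(i))$. Then $|d_i|\le q\ell$, and $\E2^{\ell}\le mq$ because $T_j(i)$ has at most $mq$ values. From $e^u\le1+u+u^2e^{|u|}$ we get $\E e^{-\theta d_i}\le e^{K\theta^2}$ for $0\le\theta\le\theta_0$, where $K,\theta_0>0$ depend only on $m,q$. Iterate over $i$ and apply Markov's inequality with $\theta=\min\{\theta_0,\gamma/(2K)\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:strong}]
Let $\gamma=\delta/(m+2)$. Apply Markov's inequality to Lemma~\ref{lem:count}, Hoeffding's inequality to $\iota$, and Lemma~\ref{lem:drift}. Outside an event of probability at most $(2m+2)e^{-c\delta^2k}$, every input in $\cD$ satisfies, for all $j$,
\begin{gather*}
J_j\le\log M_j-k\log q+\gamma k,\qquad \tau_j-J_j\le(q-1)J_j+\gamma k,\\
k(m\log q+h(p))-\gamma k\le\iota\le\sum_j\log M_j+\sum_j(\tau_j-J_j)+\gamma k .
\end{gather*}
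Together these give
\[
kh(p)\le q\Big(\sum_j\log M_j-km\log q\Big)+(mq+2)\gamma k\le kh(p)-q\delta k+(mq+2)\gamma k .
\]
This is impossible, since $(mq+2)\gamma<q\delta$. So $\cD$ is contained in the exceptional event.
\end{IEEEproof}

\begin{theorem}\label{thm:cap}
For $0\le\epsilon<1$,
\[
\mathcal C(\epsilon)=\frac{1}{(1-\epsilon)\big(\log q+h(p)/(mq)\big)} .
\]
For the binary diamond, $\mathcal C(\epsilon)=4/(5(1-\epsilon))$.
\end{theorem}
\begin{IEEEproof}
Fix $\delta\in(0,1]$ and truncate a code at $n=\lfloor k(R^\star-\delta)/(m\lambda)\rfloor$. Theorem~\ref{thm:strong} gives $\Pr(N\le n)\le\epsilon+o(1)$, so $\E N\ge(1-\epsilon-o(1))n$. Letting $\delta\to0$ proves the upper bound. The matching scheme is in Section~\ref{sec:first}.
\end{IEEEproof}

Repeating a uniquely decodable code many times gives fixed-length codes with vanishing error at nearly the same rates. Hence Theorem~\ref{thm:strong} also yields the bound $5/4$ in the model of \cite{GYZ}.

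\section{Lower bound on expected stopping time}\label{sec:second}
\begin{theorem}\label{thm:second}
For the binary diamond and any fixed alphabet $\cZ$,
\[
\frac1{12\sqrt\pi}\le\liminf_{k\to\infty}\frac{L_k(0)-5k/4}{\sqrt k}\le\limsup_{k\to\infty}\frac{L_k(0)-5k/4}{\sqrt k}\le\frac{\sqrt2}{12\sqrt\pi}.
\]
\end{theorem}

This section proves the first inequality, and Section~\ref{sec:help} proves the last. We write $A=X_1$, $B=X_2$ and $X=X_0$, so that $T_1=B+X$ and $T_2=A+X$. The symbols $o_P$ and $O_P$ denote orders in probability.

\subsection{Structure of optimal codes}
For $\cI\subseteq[k]$, consider the time-sharing code that sends $(A+X,B)$ at positions in $\cI$ and $(A,B+X)$ elsewhere. Denote its pmfs $P_{j,i}$ by $Q^{\cI}_{j,i}$. Explicitly:
\begin{itemize}
\item $Q^{\cI}_{1,i}$ is uniform on $\{B(i),B(i)+1\}$ if $i\in\cI$, and is the point mass at $T_1(i)$ otherwise;
\item $Q^{\cI}_{2,i}$ is uniform on $\{A(i),A(i)+1\}$ if $i\notin\cI$, and is the point mass at $T_2(i)$ otherwise.
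\end{itemize}
The next lemma, proved in the Appendix, says that every first-order optimal code has nearly these pmfs.

\begin{lemma}\label{lem:structure}
Suppose that a sequence of fixed-length codes for the binary diamond has $k\to\infty$, $\Pr(\cD)\to1$ and $\log M_1+\log M_2\le 5k/2+o(k)$. Then there are sets $\cI\subseteq[k]$, depending on the input only through $\bm X$, such that
\begin{equation}\label{eq:structure}
\frac1k\sum_{i=1}^k\E\big\|P_{j,i}-Q^{\cI}_{j,i}\big\|_1\to0,\qquad j=1,2 .
\end{equation}
\end{lemma}

Now take zero-error $(k,N)$ codes along any sequence $k\to\infty$, and put
\[
S:=\frac{\lambda N-5k/4}{\sqrt k},\qquad n(y):=\Big\lceil\frac{5k/4+y\sqrt k}{\lambda}\Big\rceil .
\]
We must show that $\liminf\E S\ge1/(12\sqrt\pi)$, so we may assume that $\E S$ is bounded above. We always have $S\ge-\frac54\sqrt k$. Theorem~\ref{thm:strong} with $\delta=\min\{1,2s/\sqrt k\}$ therefore gives $\Pr(S\le-s)\le6e^{-cs^2/2}$ for all $s>0$. Thus the negative part of $S$ is uniformly integrable, and $S=O_P(1)$.

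It follows that the truncation at $n^\star:=n(k^{1/4})$ meets the hypotheses of Lemma~\ref{lem:structure}. Fix the resulting sets $\cI$, and define
\[
G_1:=\frac1{2\sqrt k}\sum_{i\in\cI}(-1)^{A(i)+X(i)},\qquad
G_2:=\frac1{2\sqrt k}\sum_{i\notin\cI}(-1)^{B(i)+X(i)} .
\]
These are the load fluctuations of the two relays. We write $P^n_{j,i}$, $\tau_j(n)$ and $J_j(n)$ for the quantities belonging to the truncation at $n$.

\begin{claim}\label{cl:fluct}
For $j=1,2$ we have $\E|G_j|\to1/(2\sqrt\pi)$. Moreover, for each fixed real $y$ and $n=n(y)$,
\begin{equation}\label{eq:fluct}
J_j(n)\ge\tfrac12\tau_j(n)+\sqrt k\,G_j-o_P(\sqrt k).
\end{equation}
\end{claim}
\begin{IEEEproof}
By symmetry take $j=1$. For large $k$ we have $n\le n^\star$, and
\[
\sum_i\E D\big(P^{n^\star}_{1,i}\,\|\,P^n_{1,i}\big)=\sum_iI\big(T_1(i);Z_2^{n^\star}\mid Z_2^n,W^{i-1}\big)\le I\big(\bm W;Z_2^{n^\star}\mid Z_2^n\big)\le\lambda(n^\star-n)=o(k).
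\]
By Pinsker's inequality, \eqref{eq:structure} also holds at time $n$, with the same $\cI$.

Let $\mu_i$ and $\nu_i$ be the values of $P_{1,i}(V(i))$ when $A(i)=X(i)$ and when $A(i)\ne X(i)$, respectively. They are functions of $(\bm B,\bm X)$. For $Q^{\cI}_{1,i}$ these values are $(\frac12,1)$ if $i\in\cI$ and $(1,1)$ otherwise. Both $1/\mu_i$ and $1/\nu_i$ are at most $1/P_{1,i}(T_1(i))$, which has mean at most $3$. So their squared logarithms are uniformly integrable. At both times $n$ and $n^\star$, \eqref{eq:structure} then gives
\begin{equation}\label{eq:L2}
\frac1k\sum_i\E\Big[\big(\log\mu_i+\one\{i\in\cI\}\big)^2+(\log\nu_i)^2\Big]\to0 .
\end{equation}

In particular,
\[
J_1(n^\star)=|\{i\in\cI:A(i)=X(i)\}|+o_P(k)=|\cI|/2+o_P(k).
\]
By \eqref{eq:count1} this is at most $k/4+o_P(k)$. The same argument applies to the complement of $\cI$, so $|\cI|/k\to1/2$ in probability. Given $\bm X$, the signs in $G_1$ are independent and uniform. Hence $G_1$ converges in law to $\mathcal N(0,1/8)$. As $\E G_1^2\le1/4$, the first assertion follows.

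For the second assertion, write
\[
J_1(n)=\frac12\sum_i\log\frac1{\mu_i\nu_i}+\frac12\sum_i(-1)^{A(i)+X(i)}\log\frac{\nu_i}{\mu_i}.
\]
The signs are independent of each other and of $(\bm B,\bm X)$. By \eqref{eq:L2}, the last term differs from $\sqrt k\,G_1$ by a variable with second moment $o(k)$. For the first term, note that
\[
\E\Big[\frac{\mu_i\nu_i}{P^n_{1,i}(T_1(i))}\Bigm| Z_2^n,W^{i-1}\Big]\le\sum_tP^n_{1,i}(\{t-1,t\})\,P^n_{1,i}(\{t,t+1\})\le1 .
\]
The last step holds because each $t$ selects one cell from each of the two partitions of the integers into consecutive pairs, and different $t$ make different selections. So the product of these ratios over $i$ has mean at most $1$. Markov's inequality gives $\sum_i\log\frac1{\mu_i\nu_i}\ge\tau_1(n)-O_P(1)$.
\end{IEEEproof}

The next claim limits how fast one relay can reduce the load of the other.

\begin{claim}\label{cl:lip}
For deterministic times $n$ and $n'$, we have $\tau_j(n)\le\tau_j(n')+\lambda(n'-n)^++O_P(1)$.
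\end{claim}
\begin{IEEEproof}
Take $j=1$ and times $n_1\le n_2$. Let
\[
\kappa(n):=-\sum_i\log\Pr\big(B(i),X(i)\mid T_1(i),Z_2^n,W^{i-1}\big),
\]
where pmfs are evaluated at the realized values. By the chain rule,
\[
\tau_1(n)+\kappa(n)=-\log\Pr(\bm B,\bm X\mid Z_2^n)=2k+\log\Pr(Z_2^n).
\]
Both $2^{\tau_1(n_2)-\tau_1(n_1)}$ and $2^{\kappa(n_2)-\kappa(n_1)}$ are products of likelihood ratios whose $i$-th factor has mean at most $1$ given $(Z_2^{n_2},W^{i-1})$. Hence
\[
\tau_1(n_2)\le\tau_1(n_1)+O_P(1),\qquad \kappa(n_2)\le\kappa(n_1)+O_P(1).
\]
The first inequality is the claim for $n\ge n'$. Also $\E[\Pr(Z_2^{n_1})/\Pr(Z_2^{n_2})]\le|\cZ|^{n_2-n_1}$. So $\tau_1+\kappa$ falls by at most $\lambda(n_2-n_1)+O_P(1)$ between $n_1$ and $n_2$. With the second inequality, this proves the claim for $n\le n'$.
\end{IEEEproof}

\subsection{Comparison of four inputs}
Put
\[
u_j(y):=\frac{\frac12\tau_j(n(y))-k/4}{\sqrt k}.
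\]
The function $u_1$ depends only on $(\bm B,\bm X)$, and $u_2$ depends only on $(\bm A,\bm X)$.

On the event $\{S\le y\}$, the truncation at $n=n(y)$ decodes correctly. Since $\iota=3k$, Lemma~\ref{lem:count} gives on this event
\[
J_j(n)\le\lambda n-k+O_P(1),\qquad \sum_j\big(\tau_j(n)-J_j(n)\big)\ge3k-2\lambda n-O_P(1).
\]
Combine these with \eqref{eq:fluct}, and rescale Claim~\ref{cl:lip}. For fixed $y,y'$, and up to errors $o_P(1)$, we obtain
\begin{align}
u_j(y)+G_j&\le y&&\text{on }\{S\le y\},\label{eq:a}\\
G_1+G_2-u_1(y)-u_2(y)&\le2y&&\text{on }\{S\le y\},\label{eq:b}\\
u_j(y)&\le u_j(y')+\tfrac12(y'-y)^+.\label{eq:c}
\end{align}

Complementing all bits of $\bm A$ negates $G_1$ and leaves $G_2$ and $u_1$ unchanged. Complementing $\bm B$ acts symmetrically. These two maps split the inputs into orbits of four equally likely points, and $g_j:=|G_j|$ is constant on each orbit. Number the points of an orbit so that point $0$ has $(G_1,G_2)=(-g_1,-g_2)$, and points $1,2,3$ are obtained from it by complementing $\bm A$, $\bm B$, and both, respectively.

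Fix $\eta>0$ and round $S$ up to a multiple of $\eta$. Since $S=O_P(1)$, the rounded value lies in a finite set $\Gamma$, independent of $k$, with probability at least $1-\eta$. So with probability at least $1-4\eta-o(1)$, all four points of the orbit have their rounded value in $\Gamma$ and satisfy \eqref{eq:a}--\eqref{eq:c} within $\eta$ for all $y,y'\in\Gamma$. Consider such an orbit. We suppress errors $O(\eta)$, whose constants are absolute.

Let $y_l$ be the rounded value at point $l$, and let $z_l:=y_l-(G_1+G_2)/2$ at that point. Adding \eqref{eq:a} for $j=1,2$ to \eqref{eq:b} shows that $z_l\ge0$. At point $0$, \eqref{eq:b} reads
\[
u_1(y_0)+u_2(y_0)\ge-2z_0 .
\]
For $j=1,2$, points $0$ and $j$ have the same function $u_j$, and $y_j-y_0=z_j-z_0+g_j$. Applying \eqref{eq:c}, and then \eqref{eq:a} at point $j$, gives
\[
u_j(y_0)\le z_j-\tfrac12(g_1+g_2)+\tfrac12(z_j-z_0+g_j)^+ .
\]
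Therefore
\[
g_1+g_2\le2z_0+z_1+z_2+\tfrac12(z_1-z_0+g_1)^++\tfrac12(z_2-z_0+g_2)^+ .
\]
There are three cases.
\begin{itemize}
\item If both positive parts vanish, then $g_1+g_2\le2z_0+z_1+z_2$.
\item If exactly one vanishes, say the first, then $2g_1+g_2\le3z_0+2z_1+3z_2$.
\item If neither vanishes, then $g_1+g_2\le2z_0+3z_1+3z_2$.
\end{itemize}
In each case $g_1+g_2\le3\sum_{l=0}^3z_l=3\sum_{l=0}^3y_l$.

Let $\bar S$ be the average of $S$ over the orbit. Since $\eta$ was arbitrary, we have shown that
\[
\Big(\frac{|G_1|+|G_2|}{12}-\bar S\Big)^+\to0
\]
in probability. This variable is uniformly integrable, so it also tends to $0$ in mean. By Claim~\ref{cl:fluct},
\[
\liminf\E S=\liminf\E\bar S\ge\frac1{12\sqrt\pi},
\]
which is the lower bound in Theorem~\ref{thm:second}.

\section{Lower bound on computing capacity}\label{sec:schemes}
\subsection{Achieving the capacity}\label{sec:first}
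We extend the time-sharing scheme of \cite{AFKZ,TR16}. Split $[k]$ into $m$ parts whose sizes differ by at most one. Relay $j$ describes $X_j+X_0$ on the $j$-th part and $X_j$ elsewhere, using one Shannon code for the whole block. The terminal waits for all $m$ codewords and adds the decoded blocks.

A direct calculation gives $H(X_j+X_0)=\log q+h(p)/q$. So each codeword length, in bits, has mean $kR^\star/m+O(1)$ and variance $O(k)$. Hence $\E|\lambda N-kR^\star/m|=O(\sqrt k)$.

For $\epsilon>0$ we use the standard device of giving up at once on some inputs (see, e.g., \cite{KPV}). Choose an event determined by $\bm X_1$ with probability in $[\epsilon-q^{-k},\epsilon]$. Relay $1$ signals this event in an extra first time slot, and the terminal stops if it has occurred. Thus $L_k(\epsilon)\le(1-\epsilon)kR^\star/m+O(\sqrt k)$, which completes the proof of Theorem~\ref{thm:cap}.

\subsection{Letting the faster relay help}\label{sec:help}
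For the binary diamond, split $[k]$ into parts $\cI_1,\cI_2$ of sizes $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Let
\[
\cK_j:=\{i\in\cI_j:X_j(i)=X_0(i)\},\qquad K_j:=|\cK_j| .
\]
Relay $j$ produces a bit stream in three phases.
\begin{enumerate}
\item It sends $X_j(i)\oplus X_0(i)$ for $i\in\cI_j$, and $X_j(i)$ for $i\notin\cI_j$.
\item It sends $X_0(i)$ for $i\in\cK_j$, in increasing order of $i$.
\item It sends $X_0(i)$ for all $i\notin\cI_j$, in decreasing order of $i$.
\end{enumerate}
After $k$ bits the terminal knows $\cK_1$ and $\cK_2$, and hence the meaning of every later bit. For $i\in\cI_j$, the sum $X_j(i)+X_0(i)$ equals $2X_0(i)$ if $i\in\cK_j$ and equals $1$ otherwise. The terminal stops once it knows $X_0$ on $\cK_1\cup\cK_2$, and it then computes $\bm\Sigma$ without error.

Let $\Delta:=|K_1-K_2|$, and let $F_j(s)$ be the number of elements of $\cK_j$ among the last $s$ positions of $\cI_j$. Suppose that $K_1\ge K_2$; the other case is symmetric. After $k+K_2+s$ bits, with $0\le s\le\Delta$, the terminal knows $X_0$ on all of $\cK_2$. It also knows $X_0$ on the first $K_2+s$ and the last $F_1(s)$ elements of $\cK_1$. It can therefore stop as soon as $s+F_1(s)\ge\Delta$.

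Let $\Lambda:=\max_j\max_{s\le k^{2/3}}|F_j(s)-s/2|$. Doob's inequality gives $\E\Lambda=O(k^{1/3})$. If $\Delta\le k^{2/3}$, then $s=\min\{\Delta,\lceil2(\Delta+\Lambda)/3\rceil\}$ suffices. The event $\Delta>k^{2/3}$ has probability $e^{-\Omega(k^{1/3})}$, and $s=\Delta$ always suffices. So the expected number of bits read from each stream is at most
\[
k+\E\min\{K_1,K_2\}+\tfrac23\E\Delta+O(k^{1/3})=\tfrac54k+\tfrac16\E\Delta+O(k^{1/3}).
\]
The variables $K_1,K_2$ are independent binomials, and their difference has variance $k/4$. Thus $\E\Delta=(1+o(1))\sqrt{k/(2\pi)}$. This proves the upper bound in Theorem~\ref{thm:second} when $|\cZ|=2$. Without the third phase, the second-order term would be $\frac12\E\Delta$, three times as large.

For other alphabets, cut each stream into a first segment of $\lfloor5k/4\rfloor$ bits and further segments of $\lceil k^{1/4}\rceil$ bits. Convert each segment separately into symbols of $\cZ$, at a loss of at most $\lambda$ bits per segment. The terminal reads $O(k^{1/4})$ segments on average and overshoots by less than one short segment. The extra cost is therefore $O(k^{1/4})$, except when decoding was possible before the end of the first segment. To remove that exception, shorten the first segment to $\lfloor5k/4-k^{0.6}\rfloor$ bits. The exception then has probability $e^{-\Omega(k^{0.2})}$, since at least $k+\min\{K_1,K_2\}$ bits are always needed, and the total extra cost is $O(k^{0.35})=o(\sqrt k)$.

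\section{Conclusions and future work}\label{sec:concl}
Computing $k$ arithmetic sums over the binary diamond with zero error takes $5k/4+\Theta(\sqrt k)$ bits of expected time. Allowing error probability $\epsilon$ improves the capacity only by the factor $1/(1-\epsilon)$. We have not determined the exact second-order constant: the two bounds differ by a factor $\sqrt2$. The supremum of the rate over short blocks is also not addressed here. Finally, Lemma~\ref{lem:drift} uses the uniformity of the private sources, and the capacity for biased private sources remains open.

\appendix[Proof of Lemma~\ref{lem:structure}]
Let $i$ be uniform on $[k]$ and independent of the sources. Write $(a,b,x)=(A(i),B(i),X(i))$ and $\sigma=a+b+x$. We use the auxiliary variables of the Berger--Tung outer bound, $U_j:=(i,Y_j,W^{i-1})$, and put $U:=(U_1,U_2,\sigma)$. Note that $b$ is independent of $(U_1,a,x)$, and $a$ is independent of $(U_2,b,x)$.

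\emph{Step 1: five information quantities vanish.}
Let $R:=(H(Y_1)+H(Y_2))/k\le5/2+o(1)$ and $r:=H(a,b,x|U)$. The chain rule and Fano's inequality give
\begin{equation}\label{eq:chain}
\sum_{j=1}^2H(a,b,x|U_j)=6-R,\qquad r=3-\frac{H(Y_1,Y_2)}k-o(1)\ge3-R-o(1).
\end{equation}
Define
\begin{align*}
e_0&:=H(a|U_2,\sigma)+H(b|U_1,\sigma)-r\ \ge\ I(a;b|U),\\
e_1&:=H(\sigma|U_1)-1-H(b|U_1,\sigma),\\
e_1'&:=H(a,b,x|U_1,\sigma)-r\ =\ I(a,b,x;U_2|U_1,\sigma),
\end{align*}
and define $e_2,e_2'$ symmetrically.

Put $t=a+x$. The parity of $\sigma$ is uniform and independent of $(t,U_1)$. Depending on this parity, $\sigma$ is $2\lceil t/2\rceil$ or $2\lfloor t/2\rfloor+1$. Hence
\[
H(\sigma|U_1)=1+\tfrac12H(\lfloor t/2\rfloor\,|U_1)+\tfrac12H(\lceil t/2\rceil\,|U_1).
\]
Also $H(b|U_1,\sigma)=H(t|U_1)+1-H(\sigma|U_1)$. It follows that
\begin{equation}\label{eq:e1}
e_1=I\big(\lfloor t/2\rfloor;\lceil t/2\rceil\,\big|\,U_1\big).
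\end{equation}
So all five quantities are nonnegative. By \eqref{eq:chain}, their sum is
\[
4-R-3r\le2R-5+o(1)\le o(1).
\]
Thus each of them tends to $0$, $R\to5/2$, and $r\to1/2$.

\emph{Step 2: the posterior odds agree.}
We write $v\approx v'$ if $v-v'\to0$ in probability. Two facts are used repeatedly. By Pinsker's inequality, a vanishing conditional mutual information makes the corresponding conditional pmfs agree up to $o_P(1)$. Also, for a variable with at most eight values, the reciprocal of the conditional probability of its realized value has mean at most $8$. That reciprocal is therefore $O_P(1)$.

Let $\pi_1$ be the conditional pmf of $(a,x)$ given $U_1$, and set
\[
\alpha_1:=\frac{\pi_1(a,1-x)}{\pi_1(a,x)},\qquad
\beta_1:=\frac{\pi_1(1-a,1-x)}{\pi_1(a,x)},\qquad
\gamma_1:=\frac{\pi_1(1-a,x)}{\pi_1(a,x)} .
\]
These are $O_P(1)$ and are functions of $(i,\bm A,\bm X)$. Define $\pi_2,\alpha_2,\beta_2,\gamma_2$ in the same way from $(b,x)$ and $U_2$.

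Let $\pi$ be the conditional pmf of $(a,b,x)$ given $U$. Every other triple with sum $\sigma$ arises from the realized one by exchanging two unequal entries. Let $\rho_{ab},\rho_{bx},\rho_{ax}$ be the ratios of $\pi$ at the exchanged triple to $\pi(a,b,x)$, taken to be $0$ when the two entries are equal. Given $(U_j,\sigma)$, the pmf of the triple is proportional to $\pi_j$ on the triples with sum $\sigma$. So $e_1',e_2'\to0$ gives
\begin{equation}\label{eq:odds}
\begin{aligned}
\rho_{ab}&\approx\gamma_1\approx\gamma_2&&\text{on }\{a\ne b\},\\
\rho_{bx}&\approx\alpha_1\approx\beta_2&&\text{on }\{b\ne x\},\\
\rho_{ax}&\approx\beta_1\approx\alpha_2&&\text{on }\{a\ne x\}.
\end{aligned}
\end{equation}

\emph{Step 3: some odds vanish.}
Suppose $a\ne b$. Under $\pi$, the first two entries cannot be $(1,1)$ if $\sigma=1$, and cannot be $(0,0)$ if $\sigma=2$. The product of their marginals gives the forbidden pair a mass of at least $\pi(a,b,x)\pi(b,a,x)$. Since $I(a;b|U)\to0$, we get $\rho_{ab}\approx0$. The event $\{a\ne b\}$ has probability $1/2$ and is independent of each $\gamma_j$ separately. By \eqref{eq:odds},
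\begin{equation}\label{eq:gamma}
\gamma_1\approx0,\qquad\gamma_2\approx0 .
\end{equation}
Now
\[
\E[\min\{\gamma_j,1\}\mid U_j]=2\sum_{x'}\min\{\pi_j(0,x'),\pi_j(1,x')\},
\]
so the right side tends to $0$ in mean. Taking the term $x'=1-x$ yields
\begin{equation}\label{eq:ab}
\alpha_j\beta_j\approx0 .
\end{equation}
In \eqref{eq:e1}, the value $(\lfloor t/2\rfloor,\lceil t/2\rceil)=(1,0)$ is impossible, while the product of the marginals gives it mass $\pi_1(1,1)\pi_1(0,0)$. Hence $e_1,e_2\to0$ gives
\begin{equation}\label{eq:beta}
\beta_1\approx0\ \text{ on }\{a=x\},\qquad\beta_2\approx0\ \text{ on }\{b=x\}.
\end{equation}

\emph{Step 4: the odds $\alpha_j$ are determined by the common source.}
We use the conditional independence of the two relays given $\bm X$; a zero-error argument of this kind appears in \cite[Lemma~2]{ST}. Let $\bm A'$ be an independent copy of $\bm A$, and let $\alpha_1'$ be $\alpha_1$ evaluated at $(i,\bm A',\bm X)$. Neither $\beta_2$ nor the event $\{b\ne x\}$ involves $\bm A$. So \eqref{eq:odds} gives $\alpha_1\approx\beta_2\approx\alpha_1'$ on that event. The event has probability $1/2$ and is independent of $(i,\bm A,\bm A',\bm X)$. Therefore $\E\min\{1,|\alpha_1-\alpha_1'|\}\to0$.

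Fixing the best value of $\bm A'$ gives a function $\bar\alpha_1(i,\bm X)$ with $\bar\alpha_1\approx\alpha_1$. Symmetrically, there is a function $\bar\alpha_2(i,\bm X)$ with $\bar\alpha_2\approx\alpha_2$.

On $\{a\ne x\}$ we have $\bar\alpha_1\bar\alpha_2\approx\alpha_1\beta_1\approx0$, by \eqref{eq:odds} and \eqref{eq:ab}. This event has probability $1/2$ and is independent of $(i,\bm X)$. Hence $\min\{\bar\alpha_1,\bar\alpha_2\}\approx0$. Define
\[
\cI:=\{i:\bar\alpha_2(i,\bm X)\ge\bar\alpha_1(i,\bm X)\},\qquad\bar\alpha:=\max\{\bar\alpha_1,\bar\alpha_2\}.
\]

\emph{Step 5: identification of the pmfs.}
On $\{i\in\cI\}$ we have $\rho_{ab}\approx\rho_{bx}\approx0$ and $\rho_{ax}\approx\bar\alpha\,\one\{a\ne x\}$. On $\{i\notin\cI\}$ the same holds with $a$ and $b$ exchanged. Since $r$ is the expected entropy of $\pi$,
\[
r=\frac12\,\E\,h\Big(\frac1{1+\bar\alpha}\Big)+o(1).
\]
As $r\to1/2$, this forces $\bar\alpha\approx1$.

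Finally, $P_{1,i}$ is the law of the sum of the two coordinates under $\pi_2$.
\begin{itemize}
\item On $\{i\in\cI\}$ we have $\alpha_2\approx1$. By \eqref{eq:gamma} and \eqref{eq:ab}, $\gamma_2\approx\beta_2\approx0$. So $\pi_2$ is asymptotically uniform on $\{(b,0),(b,1)\}$.
\item On $\{i\notin\cI\}$ we have $\alpha_2\approx\gamma_2\approx0$. The remaining pair $(1-b,1-x)$ has sum $b+x$ if $b\ne x$. If $b=x$, it has vanishing mass by \eqref{eq:beta}.
\end{itemize}
In both cases $\|P_{1,i}-Q^{\cI}_{1,i}\|_1\approx0$, and the argument for $P_{2,i}$ is symmetric. These distances are bounded, so they tend to $0$ in mean. This is \eqref{eq:structure}.\hfill\IEEEQED

\end{document}
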